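# No Kernel Trick for Algebraic Secure Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure similarity search usually maps each input to a feature vector and then runs an inner product protocol. Without privacy, the parties could exchange the inputs themselves, which may be far shorter. We prove that unconditionally secure algebraic protocols over large fields cannot in general recover this saving. For every $k\ge3$ and every $H$, there is a similarity function of $k$ field elements, with $H$ features, whose secure evaluation by $k$ parties takes $\Theta(H)$ field elements of communication. This holds even against a single passive corruption. Hence no function of the input length bounds the communication of algebraic secure computation. For two parties using oblivious linear evaluation, we also show that generic circuit evaluation can be optimal up to a logarithm, that a bilinear map costs exactly its tensor rank, and that hiding a sparsity pattern has a superlinear cost even with differentially private leakage.

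## 1. Introduction

Organizations that cannot pool their data can still analyze it jointly using secure multi-party computation (MPC). Generic protocols pay for every multiplication gate of a circuit, so much work goes into custom protocols that cost less.

The nearest neighbors classifier of Schoppmann, Gascón & Balle (2018) is a good example. The parties compute feature vectors locally and score them with a secure inner product. A custom step then lowers the cost from the dimension of the feature space to the number of words in the documents. Those authors point out that other similarity measures can also be reduced to inner products.

One would like their saving to be available in general, so that scoring costs about as much as the inputs are long, however many features there are. This would be a kernel trick for MPC. Asking for it is a form of a long-standing question: must the communication of unconditionally secure computation ever greatly exceed the input length (Beaver et al., 1990; Ishai & Kushilevitz, 2004)? To our knowledge, the known lower bounds for interactive randomized protocols among a fixed number of parties are linear in the input length, unless gate-by-gate evaluation is assumed.

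In this paper we answer the question for *algebraic* protocols, which handle field elements through field operations. Beyond this, the protocol may have any structure and any number of rounds, and it is not charged for local computation.

**Contributions.** Our main result (Theorem 1) gives similarity functions for which expanding the features is optimal up to a constant factor. It holds with any fixed number of non-colluding helpers, and so also with an algebraic dealer of correlated randomness. It implies:

- unbounded lower bounds for a fixed number of inputs;
- bounds of $2^{n^{\Omega(1)}}$ for polynomials of degree at most $\sqrt n$ in $O(n)$ inputs;
- bounds of $\Omega(n^c)$, for every $c$, for explicit functions with polynomial-size circuits.

We then consider two parties without helpers and count their secure multiplications. We prove a bound nearly linear in circuit size (Theorem 2), an exact formula for dense products (Theorem 3), and a nearly tight bound for sparse products (Theorem 4).

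All these bounds require the characteristic to be large compared with the size of the protocol. They do not cover protocols that split field elements into bits, small rings, or computational security. The unrestricted Boolean question is not settled here.

## 2. Secure Scoring with Algebraic Protocols

This section defines the model and its privacy requirements. Let $\mathbb F$ be a field of size $q$ and characteristic $p$. Logarithms are binary.

There are $k$ parties. Party 1 (the server) holds $x$, Party 2 (the client) holds $y$, and the others are helpers. Field inputs are uniform and independent. Each party outputs an additive share of a polynomial $f(x,y)$.

**Algebraic Protocols.** A protocol is a fixed sequence of steps of four kinds:

1. A party samples a uniform field element, called a *coin*.
2. A party loads any constant, or applies $+,-,\times,\div$ to values it holds. It never divides by zero.
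3. A party privately sends a value it holds to another party.
4. A party receives from an oracle a bit in $\{0,1\}\subset\mathbb F$, which may be any randomized function of the whole execution so far.

The *communication* is the number of steps of the third kind. The *size* $S$ is the total number of inputs, steps and outputs. A party's *view* consists of its inputs, its coins and everything it receives.

Oracle bits are free. They provide zero tests, comparisons and ideal Boolean subprotocols, such as the correlated permutations of Schoppmann et al. (2018). The model also contains the protocols of Ben-Or et al. (1988) and Beaver (1991).

We call $\mathbb F$ *large* if $p\ge 2^{CS^2}\deg f$, for a suitable absolute constant $C$. If a protocol's size does not grow with the field, then every field of sufficiently high characteristic is large.

**Privacy Requirements.** Let $\sigma_1,\dots,\sigma_t$ be the field inputs that Party $i$ does not own. Consider any rule that maps $j$, the party's view and $\sigma_1,\dots,\sigma_{j-1}$ to a list of at most $\sqrt q$ elements. The inputs are *$\eta_i$-hidden* if, for every such rule, the probability that some $\sigma_j$ lies in its list is at most $\eta_i$. A protocol *securely computes* $f$ if its error probability $\eta_0$ satisfies $\eta_0+\eta_1+\dots+\eta_k\le1/4$.

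This requirement is weak. Semi-honest security with statistical error $\eta$ gives $\eta_i\le\eta+t/\sqrt q$. A view that is $(\varepsilon,\delta)$-differentially private in each input gives $\eta_i\le t(e^\varepsilon/\sqrt q+\delta)$.

**Branches.** A *branch* is a sequence of oracle bits that occurs with positive probability. Within a branch, every value lies in the rational function field $L=\mathbb F(\zeta)$, where $\zeta$ lists all field inputs and coins. Let $V_i\subset L$ be the view of Party $i$.

We write $\mathrm dg$ for the differential of $g\in L$. Spans of differentials are taken over $L$. A *derivation* is an operator $X=\sum_j\xi_j\,\partial/\partial\zeta_j$ with $\xi_j\in L$, or equivalently a linear functional on differentials. It *kills* $g$ if $Xg=0$. A branch is *good* if:

- **(G1)** The outputs sum to $f$ in $L$.
- **(G2)** For each Party $i$ and each field input $\sigma$ it does not own, some derivation kills $V_i$ and all other inputs, and maps $\sigma$ to $1$.

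**Lemma 1.** *A secure protocol over a large field follows a good branch with probability at least $7/10$.*

The proof is in Appendix A.

## 3. Scoring with Helpers

This section states the main result. Fix $k\ge3$, $n\ge1$ and positive integers $r_1,\dots,r_k$. The client holds a block $y=x_1\in\mathbb F^n$, and the server holds blocks $x_2,\dots,x_k\in\mathbb F^n$. Put
$$N_l=\binom{n+r_l}{n},\qquad R_l=r_1+\dots+r_l,\qquad H=N_1,\qquad N=N_1\cdots N_k .$$
Let $M_0,\dots,M_{N-1}$ be the monomials of degree at most $r_l$ in each block $x_l$, and define
$$f_\gamma=\sum_{t<N}\gamma_tM_t,\qquad f^*=\sum_{t<N}z^{2^t}M_t .$$
Here $\gamma\in\mathbb F^N$ is public and $z$ is one more input of the server.

Grouping terms by their monomial in $y$ writes either function as $\langle\phi,\psi\rangle$. The server can compute $\phi\in\mathbb F^H$ and the client can compute $\psi\in\mathbb F^H$. We call the degrees *steep* if $N_l\ge H^{R_{l-1}}$ for $l=2,\dots,k$.

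**Theorem 1.** *Let the degrees be steep, and consider secure $k$-party algebraic protocols over large fields.*

*(a) There is a non-zero integer polynomial $Q$, depending only on $k,n,r_1,\dots,r_k$, such that computing $f_\gamma$ takes communication at least $H/8-k(n+2)$ whenever $Q(\gamma)\ne0$.*

*(b) Computing $f^*$ takes communication at least $H/(40\log N)-k(n+2)$.*

*(c) Both functions can be computed with communication $4H$ and perfect privacy against each single party.*

An integer vector $\gamma$ with $Q(\gamma)\neq0$ gives one polynomial that is hard in every sufficiently high characteristic.

**Corollary 1.** *Fix $k\ge3$. In the same model:*

*(a) No single bound on communication suffices for all polynomials in $k$ variables.*

*(b) If $r\ge2$ and $n\ge(2r+1)^{2k}$, some polynomial of degree at most $(2r+1)^k$ in $kn$ variables takes communication at least $n^{r/2}$. For the largest admissible $r$, this is $2^{\Omega(n^{1/(2k)})}$ at degree at most $\sqrt n$.*

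*(c) For every $c$, an explicit family with $kn+1$ inputs and polynomial-size arithmetic circuits takes communication $\Omega(n^c)$.*

**Proof Idea.** Counting protocols does not work, since a party's local program can have more parameters than $f$. We instead remove the programs one at a time.

Privacy lets us move the block $x_l$ while the view of Party $l$ stays fixed. Differentiating in these directions multiplies the number of derivatives of $f$ by $N_l$, but requires no further derivatives of Party $l$'s program. With steep degrees, the derivatives of that program already in use become negligible in number. After $k$ stages, all $N$ coefficients of $f$ depend on only $O(N/H)$ parameters per message, input or output. Appendix B gives the details.

## 4. Scoring without Helpers

Helpers offer no protection if they may all collude with one side, as in the threat model of Schoppmann et al. (2018). We therefore take $k=2$ and add a fifth kind of step, *oblivious linear evaluation* (OLE). Party 2 supplies $a,b$, and Party 1 supplies $c$ and receives $ca+b$.

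One call can emulate a call in the opposite direction (Wolf & Wullschleger, 2006), and two calls produce a Beaver triple. In this section messages are free and we count OLE calls. Lemma 1 still applies. All protocols are algebraic and over large fields. The proofs are in Appendix C.

### 4.1. General Circuits

The following function has two inputs and a circuit of size $O(H)$.

**Theorem 2.** *Securely computing $\sum_{t=1}^Hz^{2^{t-1}}y^t$, where Party 1 holds $z$ and Party 2 holds $y$, takes at least $H/(3\log 2H)-1$ OLE calls.*

### 4.2. Dense Products

The *tensor rank* of a bilinear map $T$ is the least $m$ for which $T(x,y)=\sum_{j\le m}\alpha_j(x)\beta_j(y)w_j$, with linear forms $\alpha_j,\beta_j$ and vectors $w_j$ over $\mathbb F$. One OLE call per term computes $T$ securely. Interaction, randomness and non-linear local computation cannot improve on this.

**Theorem 3.** *Securely computing a bilinear map takes at least as many OLE calls as its tensor rank.*

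### 4.3. Sparse Products

Let the server hold $n$ documents, each a uniformly random set of $s<n$ words from a vocabulary of size $n\ge4$. It receives their incidence matrix $\mathbf A\in\{0,1\}^{n\times n}$ as initial oracle bits. The client holds $y\in\mathbb F^n$.

**Theorem 4.** *Suppose a protocol securely computes $\mathbf Ay$, and the client's view is $(\varepsilon,\delta)$-differentially private with respect to replacing a document. If $\delta\le1/8$ and $e^\varepsilon\le\frac18\binom ns^{1/2}$, then the number of OLE calls is*
$$\Omega\!\left(\frac{sn\log(n/s)}{\log(s\log n)}\right).$$

The switching networks of Mohassel & Sadeghian (2013) need $O(sn\log n)$ calls. For polylogarithmic $s$, the bound is therefore tight up to a factor $O(\log\log n)$.

## 5. Related work

Data et al. (2014) and Damgård et al. (2019) prove communication lower bounds for unrestricted protocols. Hoover et al. (2026) extend such bounds to random oracles and quantum communication, and Winkler & Wullschleger (2014) bound the correlations a protocol consumes. These results cover more protocols than ours, but they are linear in the input length for a fixed number of parties. Larger bounds were known for gate-by-gate protocols (Damgård et al., 2016) and for deterministic ones (Beimel & Malkin, 2004). Ishai & Kushilevitz (2004) relate the unrestricted problem to locally decodable codes.

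On the positive side, communication can be small if the number of parties grows with the input (Beaver et al., 1990), or if correlated randomness is not counted (Ishai et al., 2013). Beimel et al. (2014) need only $2^{\tilde O(\sqrt\ell)}$ bits of correlated randomness for any function on $\ell$ bits. This is consistent with Corollary 1, since $\ell$ grows with $\log q$. Protocols for sparse products and shuffles include those of Schoppmann et al. (2019), Chase et al. (2020) and Damie et al. (2025).

Our model follows the arithmetic cryptography of Applebaum et al. (2017), who also turn algebraic dependence into attacks. Lemma 1 is an argument of that type (see also Dvir et al., 2009). Derivatives are used to bound non-private communication by Abelson (1980); see Blanc et al. (2026) for recent work on algebraic communication. In that setting the input length is always an upper bound.

Counting Taylor coefficients goes back to Hilbert's (1902) thirteenth problem. The use of doubly exponential coefficients and their products is due to Strassen (1974) and Shoup & Smolensky (1997). Theorem 4 counts patterns through linearly independent polynomials, following Rónyai et al. (2001). The main new step here is the use of privacy to eliminate the parties' programs in turn.

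## 6. Conclusion

In the algebraic model, the cost of secure scoring can be governed by the number of features, however short the inputs are. Savings such as those of Schoppmann et al. (2018) must therefore use the structure of the particular similarity measure. The hard functions of Theorem 1 are artificial, and finding a natural one is an open problem. So are lowering the required characteristic and closing the $\log\log n$ gap in Theorem 4.

## A. Details from Section 2

We use the Schwartz–Zippel bound: a non-zero polynomial of degree $e$ vanishes at a uniform point with probability at most $e/q$. We also need the following standard fact.

**Lemma 2.** *Over any field, take $\nu+1$ rational functions in $\nu$ variables, written over a common denominator with all degrees at most $E\ge1$. They satisfy a non-zero polynomial equation of degree at most $(\nu+1)(2(\nu+1)E)^\nu$.*

*Proof.* Let $B=(2(\nu+1)E)^\nu+1$. There are $B^{\nu+1}$ monomials in these functions with all exponents below $B$. Clearing denominators turns them into polynomials of degree at most $(\nu+1)BE$. These lie in a space of dimension at most $(2(\nu+1)BE)^\nu<B^{\nu+1}$, so they are dependent. □

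### A.1. Proof of Lemma 1

There are at most $2^S$ branches and $\nu\le S$ variables. By induction on the steps, each value in a branch is a ratio of polynomials of degree at most $2^S$. Its denominator is non-zero on every execution that follows the branch.

If a branch violates (G1), its outputs are correct only at zeros of a non-zero polynomial of degree $2^{O(S)}\deg f$. Such branches therefore have total probability at most $\eta_0+2^{O(S)}\deg f/q$.

Suppose a branch violates (G2) for Party $i$. Then $\mathrm d\sigma_1,\dots,\mathrm d\sigma_t$ are dependent modulo the span of $\mathrm dV_i$. So some $\mathrm d\sigma_j$ lies in the span of the differentials of $V_i\cup\{\sigma_1,\dots,\sigma_{j-1}\}$. Choose $g_1,\dots,g_r$ from this set whose differentials form a basis of that span. Add variables $g_{r+1},\dots,g_\nu$ to obtain a basis of all differentials.

Let $G$ be a non-zero polynomial of least degree with $G(g_1,\dots,g_\nu,\sigma_j)=0$. By Lemma 2, $\deg G=2^{O(S^2)}<p$. If a partial derivative of $G$ vanishes at these functions, it is the zero polynomial by minimality. Since $\deg G<p$, the polynomial $G$ then does not involve that argument.

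Now differentiate the equation. For $a>r$, the coefficient of $\mathrm dg_a$ shows that $G$ does not involve $g_a$. Also, $G$ does involve $\sigma_j$, since otherwise all its partial derivatives would vanish and $G$ would be constant. By minimality, its leading coefficient in $\sigma_j$ is non-zero in $L$.

Hence, outside an event of probability $2^{O(S^2)}/q$, an execution in this branch has $\sigma_j$ among the roots of a non-zero univariate polynomial. That polynomial is determined by the view and $\sigma_1,\dots,\sigma_{j-1}$. For each $j$, list these roots over all offending branches. The lists have size $2^{O(S^2)}\le\sqrt q$, so these branches have total probability at most $\eta_i+2^{O(S^2)}/q$.

Summing over the parties proves the lemma for a suitable $C$. □

## B. Details from Section 3

Fix a good branch of a protocol with communication $m$. Introduce a *wire* $e$, with value $u_e\in L$, for each input, message and output. Their number $w$ satisfies $kn\le w\le m+k(n+2)$.

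Let $\mathcal E_i$ be the set of wires incident to Party $i$, where a message is incident to both its endpoints. A *relation* is a vector $\lambda\in L^w$ with $\sum_e\lambda_e\,\mathrm du_e=0$. It is *local* if it is supported on one $\mathcal E_i$.

### B.1. Local Relations and Jets

**Lemma 3.** *Every relation is a sum of local relations. Consequently, if $\xi\in L^w$ is orthogonal to all local relations, then some derivation $X$ has $Xu_e=\xi_e$ for all $e$.*

*Proof.* Regard all coins as held from the start. At a given time, let $U_i$ be the span of the differentials of Party $i$'s view, and let $U_{-i}=\sum_{j\ne i}U_j$. We claim that $U_i\cap U_{-i}$ is spanned by the differentials of the messages Party $i$ has sent or received.

Initially the intersection is zero. If Party $i$ sends $u$, then $\mathrm du\in U_i$, so
$$U_i\cap(U_{-i}+L\,\mathrm du)=(U_i\cap U_{-i})+L\,\mathrm du .$$
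Receiving is symmetric, and a message between other parties changes neither space. This proves the claim.

Order the wires with inputs first, then messages chronologically, then outputs. Let $e$ be the last wire in the support of a non-zero relation $\lambda$. Inputs have independent differentials, so $e$ is a message or output produced by some Party $i$. We have
$$\sum_{e'\in\mathcal E_i}\lambda_{e'}\mathrm du_{e'}=-\sum_{e'\notin\mathcal E_i}\lambda_{e'}\mathrm du_{e'} .$$
Just before $e$ is produced, the left side lies in $U_i$ and the right side in $U_{-i}$. By the claim, the left side is a combination of differentials of earlier wires in $\mathcal E_i$. This gives a local relation with last wire $e$ and coefficient $\lambda_e$. Subtract it and repeat.

For the consequence, $\mathrm du_e\mapsto\xi_e$ is a well-defined linear map, and it extends to all differentials. □

For each party, choose $B_i\subseteq\mathcal E_i$ so that $(\mathrm du_b)_{b\in B_i}$ is a basis of the span of $(\mathrm du_e)_{e\in\mathcal E_i}$. Let $K_i$ be the set of $g\in L$ whose differential lies in this span. For $g\in K_i$, define $D_bg$ by $\mathrm dg=\sum_{b\in B_i}(D_bg)\,\mathrm du_b$. Every derivation $X$ then satisfies
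$$Xg=\sum_{b\in B_i}(D_bg)\,Xu_b. \tag{1}$$

**Lemma 4.** *If $g\in K_i$, then $D_bg\in K_i$.*

*Proof.* Choose a derivation $Z$ with $Zu_b=1$ that kills the other basis wires, so $D_bg=Zg$. Let $X$ kill all basis wires. The derivation $XZ-ZX$ does so too. By (1), both kill $g$, and so $X(Zg)=0$. As this holds for every such $X$, the differential of $Zg$ lies in the required span. □

A *jet of order $\rho$* of Party $i$ is an element $D_{b_1}\cdots D_{b_\rho}u_e$ with $e\in\mathcal E_i$ and $b_1,\dots,b_\rho\in B_i$. A party has at most $2w^{\rho+1}$ jets of order at most $\rho$, regardless of its local computation and its number of coins.

### B.2. Eliminating the Parties

Write $R=R_k$. Let $f$ be $f_\gamma$ or $f^*$, with $\gamma_t=z^{2^t}$ in the latter case.

**Lemma 5.** *Suppose $w\le H$ and $p>R$. Then $\gamma=\Phi(\pi)$ for some $\pi\in L^P$ with $P\le 8wN/H$. Here $\Phi$ is a polynomial map over $\mathbb Z[1/R!]$ of degree at most $4wR$. It belongs to a finite list that depends only on $k,n,r_1,\dots,r_k$.*

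*Proof.* We prove the following statement for $l=1,\dots,k$.

> There are $P_l$ elements of $L$, called parameters, such that each derivative $\partial_{x_1}^{\alpha_1}\cdots\partial_{x_l}^{\alpha_l}f$ with all $|\alpha_j|\le r_j$ is an integer polynomial in the parameters and the jets of order at most $R_l$ of Parties $l+1,\dots,k$.

*Stage 1.* For $a\in\{1,\dots,n\}$, consider this linear system in $\xi\in L^w$:

- $\xi_e=0$ for $e\in\mathcal E_1$;
- $\xi_e=1$ on the input wire $y_a$, and $\xi_e=0$ on all other input wires;
- $\xi_e=\sum_{b\in B_i}(D_bu_e)\xi_b$ for $i\ge2$ and $e\in\mathcal E_i\setminus B_i$.

It is solvable by (G2) for Party 1. Its matrix does not depend on $a$. Up to sign, its entries are $0$, $1$ or first-order jets of Parties $2,\dots,k$.

Choose a non-singular square submatrix of maximal size, and let $1/\theta$ be its determinant. By Cramer's rule there is a solution in which each $\xi_e$ is $\theta$ times an integer polynomial of degree at most $w$ in those jets.

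This solution is orthogonal to all local relations. For Party 1 that is because it vanishes on $\mathcal E_1$. For the other parties, the third group of equations spans their local relations. By Lemma 3 the solution comes from a derivation $Y_a$, which acts as $\partial/\partial y_a$ on polynomials in the inputs.

By (1), $Y_a$ maps a jet of order $\rho$ of a Party $i\geq2$ to a polynomial of degree at most $w+2$ in $\theta$ and jets of order at most $\rho+1$. Also, $Y_a\theta=-\theta^2\,Y_a(1/\theta)$ has degree at most $2w+3$ in $\theta$ and jets of order at most $2$. No jet of Party 1 occurs in these expressions.

Now apply the $Y_a$ repeatedly to the identity $f=\sum_i\mathrm{out}_i$ from (G1). They kill $\mathrm{out}_1$, and the other outputs are jets of order zero. This proves the statement for $l=1$, with the $P_1=2$ parameters $\theta$ and $\mathrm{out}_1$. The degree is at most $1+(2w+2)r_1$.

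*Stage $l\ge2$.* By (G2), there are derivations $X_1,\dots,X_n$ that kill $V_l$ and act on polynomials in the inputs as the partial derivatives in $x_l$. Apply $X^\alpha=X_1^{\alpha_1}\cdots X_n^{\alpha_n}$, for $|\alpha|\le r_l$, to the expressions from stage $l-1$, one derivation at a time.

By (1), the jets of Party $l$ are killed. A jet of a later party becomes a sum of jets of the next order, each multiplied by some $X_au_b$. So each application raises the degree and the jet order by at most one.

The $X_a$ need not commute. However, every word in them that arises from the product rule is a subword of $X^\alpha$, and so equals $X^\beta$ for some $\beta\le\alpha$. The statement thus holds with these parameters:

- $X^\beta g$, for $|\beta|\le r_l$ and $g$ an old parameter or a wire value;
- the jets of Party $l$ of order at most $R_{l-1}$.

Steepness gives $w^{R_{l-1}}\le N_l$, so
$$P_l\le N_l(P_{l-1}+w)+2w^{R_{l-1}+1}\le N_l(P_{l-1}+3w).$$

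*Recovering the coefficients.* After stage $k$, only parameters remain. Since each $N_l\ge2$,
$$\frac{P_k}{N_2\cdots N_k}\le 2+3w\left(1+\tfrac12+\tfrac14+\cdots\right)=2+6w .$$
Write $\mathbf x=(x_1,\dots,x_k)$. By Taylor's formula, the coefficient of $\mathbf x^\beta$ in $f$ is
$$\sum_\alpha\frac{(-\mathbf x)^\alpha\,\partial^{\alpha+\beta}f}{\alpha!\,\beta!},$$
where $\alpha+\beta$ ranges within the degree bounds. Adding the $kn\le w$ coordinates of $\mathbf x$ as parameters gives $P\le(2+6w)N/H+w\le8wN/H$. The degree is at most $1+(2w+2)r_1+(R-r_1)+R\le4wR$.

Finally, $\Phi$ was built formally from the wiring pattern, the sets $B_i$ and the position of the submatrix. For $w\le H$ there are finitely many such choices. □

### B.3. Proof of Theorem 1

(a) Consider the maps $\Phi$ in the list of Lemma 5 that have $w<H/8$. Each has $P<N$. By Lemma 2 over $\mathbb Q$, there is a non-zero integer polynomial $Q_\Phi$ with $Q_\Phi\circ\Phi=0$. Let $Q$ be the product of all the $Q_\Phi$ and one coordinate $\gamma_t$ with $\deg M_t=R$.

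If $Q(\gamma)\ne0$, then $\deg f_\gamma=R<p$. A protocol with $w<H/8$ would give $\gamma=\Phi(\pi)$ and hence $Q(\gamma)=0$. So $w\ge H/8$.

(b) We may assume $w\le H$. The products of subsets of the coefficients $z^{2^t}$ are $1,z,\dots,z^{2^N-1}$, which are linearly independent over $\mathbb F$. By Lemma 5 they are polynomials of degree at most $4wRN$ in $P$ elements. Since $w,R\le N$ and $N\ge8$,
$$2^N\le(4wRN+1)^P\le N^{5P}\le N^{40wN/H}.$$
Thus $w\ge H/(40\log N)$.

(c) This is Beaver's protocol. Party 3 sends a uniform $a\in\mathbb F^H$ to Party 1 and a uniform $b\in\mathbb F^H$ to Party 2. Party 1 sends $\phi+a$ to Party 2, who sends back $\psi+b$. Parties 1, 2 and 3 output $-\langle a,\psi+b\rangle$, $\langle\phi+a,\psi\rangle$ and $\langle a,b\rangle$, which sum to $\langle\phi,\psi\rangle$. The values each party receives are uniform and independent of the inputs. □

### B.4. Proof of Corollary 1

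For (a), take $n=1$, any $r_1$, and $r_l=H^{R_{l-1}}$ for $l\ge2$.

For (b), take $r_1=r$ and $r_l=2rR_{l-1}$. Then $R\le(2r+1)^k\le\sqrt n$, and $n^{3r/4}\le(n/r)^r\le H\le n^r$. The degrees are steep because
$$N_l\ge(n/r_l)^{r_l}\ge n^{r_l/2}=n^{rR_{l-1}}.$$
Since $n^{r/4}\ge\sqrt n\ge5^k$, Theorem 1(a) gives communication at least $n^{r/2}(5^k/8-2k)\ge n^{r/2}$.

For (c), use the same degrees with a fixed integer $r\ge\max\{2,c+1\}$. Then $N=n^{O(1)}$ and $H=\Theta(n^r)$. By repeated squaring, $f^*$ has a circuit of size $O(N)$. Theorem 1(b) gives communication $\Omega(n^r/\log n)$. □

## C. Details from Section 4

Suppose the protocol makes $m$ OLE calls, with arguments $(a_j,b_j,c_j)$. Let $v$ list the inputs and coins of Party 2. For a value $g$ held by Party 2, let $\nabla g$ be the row vector obtained by differentiating its program with respect to $v$, treating received messages and bits as constants. This row can be computed from Party 2's view.

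The *constraint rows* are $\nabla g$ for each message $g$ that Party 2 sends, and $c_j\nabla a_j+\nabla b_j$ for each call. Let $\mathcal K$ be their common kernel. For $\xi\in\mathcal K$, let $\xi_y$ denote its coordinates corresponding to $y$.

**Lemma 6.** *In any branch, a derivation $X$ kills $V_1$ if and only if it kills Party 1's inputs and coins and $Xv\in\mathcal K$. In that case $Xg=\nabla g\cdot Xv$ for every value $g$ of Party 2. The same holds for directional derivatives at any execution that follows the branch, with the rows evaluated there.*

*Proof.* Suppose $X$ kills Party 1's view up to some step. Then it kills all messages and OLE arguments that Party 1 has computed. The chain rule gives $Xg=\nabla g\cdot Xv$ for Party 2's values so far. So $X$ kills the next value Party 1 receives exactly when the corresponding constraint row annihilates $Xv$. The lemma follows by induction. □

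By (G2) and Lemma 6, the map $\xi\mapsto\xi_y$ is surjective on $\mathcal K$ in a good branch. Suppose moreover that $f=\mathbf My$, where the matrix $\mathbf M$ depends only on Party 1's input. Let $\mathbf O$ be the matrix of gradients of Party 2's outputs. Differentiating (G1) gives
$$\mathbf O\xi=\mathbf M\xi_y\qquad\text{for all }\xi\in\mathcal K. \tag{2}$$

### C.1. Proof of Theorem 2

Assume $m<H$, fix a good branch, and put $L_2=\mathbb F(V_2)$. Consider the solvable system $\xi\in\mathcal K$, $\xi_y=1$. Its rows have entries in $L_2$, except that each $c_j$ enters one row affinely. By Cramer's rule there is a solution in which $1/\theta$ and the entries of $\xi/\theta$ are polynomials over $L_2$ of degree at most $m$ in $c=(c_1,\dots,c_m)$.

Let $Y$ be the corresponding derivation from Lemma 6. It kills $z$, $c$, Party 1's output and the messages Party 2 receives. It therefore maps $L_2$ into the $L_2$-span of the entries of $\xi$. Together with $Y\theta=-\theta^2Y(1/\theta)$, this shows that $Y$ preserves $L_2[c,\theta]$ and raises degrees by at most $2m+2$.

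For $1\le j\le H$ we have $\partial_y^jf=Y^j\mathrm{out}_2$. Since $y\in L_2$, Taylor's formula writes each $z^{2^{t-1}}$ as a polynomial over $L_2$ of degree at most $(2m+2)H$ in $(c,\theta)$.

The subset products of these coefficients are $1,z,\dots,z^{2^H-1}$. They are linearly independent over $L_2$. Indeed, (G2) gives a derivation that kills $L_2$ and maps $z$ to $1$. Since $2^H<p$, it would turn a relation of least degree into a non-zero relation of lower degree. Hence
$$2^H\le\big((2m+2)H^2+1\big)^{m+1}\le(2H)^{3(m+1)},$$
which gives the theorem. □

### C.2. Proof of Theorem 3

Write $T(x,y)=\mathbf M(x)y$, fix a good branch, and let $\Pi$ be the matrix of $\xi\mapsto\xi_y$. By (2) there are column vectors $\lambda_g,\mu_j$ over $L$ with
$$\mathbf O=\mathbf M(x)\Pi+\sum_g\lambda_g\nabla g+\sum_{j=1}^m\mu_j(c_j\nabla a_j+\nabla b_j).$$

By (G2), choose derivations $X_i$ that kill $V_2$ and map $x$ to the unit vector $e_i$. They kill the entries of all gradients. Choose also $\xi^l\in\mathcal K$ with $\xi^l_y=e_l$.

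Apply $X_i$ to the identity above and multiply on the right by $\xi^l$. The terms containing $X_i\lambda_g$ or $X_i\mu_j$ vanish because $\xi^l\in\mathcal K$. What remains is
$$T(e_i,e_l)=-\sum_{j=1}^m(X_ic_j)\,(\nabla a_j\cdot\xi^l)\,\mu_j .$$
This is a decomposition with $m$ terms over $L$.

The $\mu_j$, $X_i$ and $\xi^l$ solve linear systems of size $O(S)$ whose entries have degree $2^{O(S)}$. By Cramer's rule they can be chosen of degree $2^{O(S)}$. As $\mathbb F$ is large, some point over $\mathbb F$ makes all their denominators non-zero. Evaluating there gives a decomposition over $\mathbb F$. □

### C.3. Proof of Theorem 4

We show that the client's view places $\mathbf A$ in a short list, and that differential privacy forces the list to be long.

*The list.* Fix the client's view, and with it all gradients, now evaluated over $\mathbb F$. Say that $c\in\mathbb F^m$ *realizes* a matrix $\mathbf M$ if the resulting kernel $\mathcal K$ satisfies (2) and $\xi\mapsto\xi_y$ is surjective on it. Put $t=6(s+\lceil\log n\rceil)$. Let $\mathcal L$ be the set of realized 0/1 matrices with exactly $s$ ones per row and at most $t$ per column.

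In a good branch, the derivations of (G2) can be chosen of degree $2^{O(S)}$, by Cramer's rule. Over all branches, they are undefined at the execution with probability $2^{O(S)}/q$. Otherwise, Lemma 6 shows that the server's OLE arguments realize $\mathbf A$. By the Chernoff bound, some column of $\mathbf A$ has more than $t$ ones with probability at most $n2^{-t}$. With Lemma 1, this gives $\Pr[\mathbf A\in\mathcal L]\ge1/2$.

*Testing a minor.* Fix a basis of the message rows. For each $\mathbf M\in\mathcal L$, choose a realizing vector $c_{\mathbf M}$. Choose also a set $G$ of calls whose rows extend that basis to a basis of all constraint rows. Consider one of the at most $2^m$ classes of matrices that share the same $G$.

For sets $I,J\subseteq\{1,\dots,n\}$ of equal size, let $\mathbf Z_{I,J}(c)$ have these rows:

- the rows of $\mathbf O$ indexed by $I$;
- the coordinate rows of $y_j$ for $j\notin J$;
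- the basis of the message rows;
- the rows $c_j\nabla a_j+\nabla b_j$ for $j\in G$.

At $c_{\mathbf M}$, surjectivity makes the $n$ coordinate rows independent modulo the constraint rows. By (2), $\mathbf O$ equals $\mathbf M\Pi$ modulo the constraint rows. Thus $\mathbf Z_{I,J}(c_{\mathbf M})$ has independent rows exactly when the submatrix $\mathbf M[I,J]$ is non-singular. Each minor of $\mathbf Z_{I,J}(c)$ has degree at most one in each $c_j$.

*The list is short.* Choose $\lfloor(s+1)\log n\rfloor+1$ functions $h:\{1,\dots,n\}\to\{1,\dots,2s\}$ with the following property: for every $s$-set $J$ and every $j\notin J$, some $h$ has $h(j)\notin h(J)$. Random functions work by a union bound.

Say that two ones $(i,j)$ and $(i',j')$ of $\mathbf M$ conflict if $\mathbf M_{ij'}=1$ or $\mathbf M_{i'j}=1$. Each has fewer than $2st$ conflicts, so $2st$ colors suffice to separate all conflicting pairs.

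For each color, each $h$ and each hash value, take the ones of that color whose column has that hash value. Their rows $I$ and columns $J$ form a permutation submatrix. So we can choose a maximal minor of $\mathbf Z_{I,J}(c)$ that is non-zero at $c_{\mathbf M}$. Let $F_{\mathbf M}(c)$ be the product of these minors. Their number is at most $\kappa=(s\log n)^{O(1)}$.

Suppose $F_{\mathbf M}(c_{\mathbf M'})\ne0$ for some $\mathbf M'$ in the class. Then all the submatrices $\mathbf M'[I,J]$ are non-singular. So for every one $(i,j)$ of $\mathbf M$ and every $h$, row $i$ of $\mathbf M'$ has a one in a column with hash value $h(j)$. The choice of the functions forces $\mathbf M'_{ij}=1$. All rows have weight $s$, so $\mathbf M'=\mathbf M$.

The polynomials $F_{\mathbf M}$ in a class are therefore linearly independent. They have degree at most $\kappa$ in each of $m$ variables. Summing over the classes gives $|\mathcal L|\le\Lambda:=(2\kappa+2)^m$.

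*The list is long.* Put $W=\binom ns$. Call a candidate for row $i$ *popular* if it is the $i$-th row of at least a $W^{-1/2}$ fraction of the matrices in $\mathcal L$ that agree with $\mathbf A$ on the earlier rows. If there are no such matrices, no candidate is popular.

There are at most $\sqrt W$ popular candidates, and they depend only on the view and the earlier rows. Compare with an execution in which row $i$ is resampled. By differential privacy, the true row is popular with probability at most $e^\varepsilon/\sqrt W+\delta\le1/4$.

If $\mathbf A\in\mathcal L$, the fractions for its $n$ rows multiply to $1/|\mathcal L|$. So at most $2\log\Lambda/\log W$ of its rows are unpopular. Taking expectations,
$$\frac12\left(n-\frac{2\log\Lambda}{\log W}\right)\le\frac n4 .$$
Therefore $m\log(2\kappa+2)\ge\frac n4\log W\ge\frac{sn}4\log(n/s)$, which proves the theorem. □
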